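# A Short Proof of the Lower Bound for Concurrent Shuffle Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Tenenbaum, Kaplan, Mansour and Stemmer showed that private continual summation of $n$ bits with $k$ concurrent shufflers has optimal error $\tilde\Theta(n^{1/(2k+1)})$. The hard direction is the lower bound, which covers algorithms that choose their encoders and batch sizes adaptively.

We prove this lower bound from the definitions in about one page. We stop the run at a single well-chosen time and bound the expected cosine of the error at that time. The proof needs no induction on $k$ and no quoted anti-concentration inequality. It applies to the original hard distributions, has explicit constants independent of $k$, and tolerates a larger $\delta$. A small change also determines the dependence on small $\varepsilon$, up to logarithmic factors.

## 1 Introduction

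Differential privacy (Dwork et al., 2006) limits how much the data of one user can affect what an observer sees. Its cost in accuracy depends on whom the users trust. In the *centralized model* they trust the server, and in the *local model* they trust nobody. The *shuffle model* (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) asks them to trust only a device that permutes their messages.

A basic test for these models is private summation under continual observation (PSCO), where $n$ users arrive in turn and the server must keep an estimate of the sum of their bits. Polylogarithmic error is possible in the centralized model (Dwork et al., 2010; Chan et al., 2011). The local model forces error $\Omega(\sqrt n)$ (Beimel et al., 2008; Chan et al., 2012).

Tenenbaum et al. (2023) introduced the *concurrent shuffle* model, in which $k$ shufflers collect overlapping batches of users. They gave an algorithm with error $\tilde O(n^{1/(2k+1)})$ and a matching lower bound, their Theorem 4.1. That theorem is our subject.

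Its original proof, the only one we know of, is an induction on $k$. It enlarges the transcript, partitions the transcripts into three types, and simulates a conditioned algorithm with one shuffler fewer. It also builds a $2n$-round communication protocol to obtain conditional independence, and then invokes an anti-concentration inequality.

### 1.1 Our contributions

- **A short proof of the lower bound:** A stopping rule replaces the induction and the simulation. A product formula replaces the communication protocol. One cosine handles both ways in which an algorithm can fail. The entire argument is in Appendix B and uses no outside result.

- **Weaker assumptions:** We recover the original theorem for every $k$ and $\varepsilon$, with error probability at least $1/4$ (Corollary 4.2). The condition $\delta<\min(\varepsilon,1)/(40n(k+1))$ is relaxed to $\delta\le 1/(8n)$, and further in Theorem 4.1.

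- **Dependence on the privacy parameter:** For $\varepsilon<1$ and large $n$, the same proof gives error $\Omega\big((\varepsilon n)^{1/(2k+1)}/\varepsilon\big)$, which is tight up to logarithmic factors (Section 5).

All proofs are given in the appendices.

### 1.2 Further related work

Several ideas in our proof belong to Tenenbaum et al. (2023). We use their hard distribution. We also use their insight that a long batch ties up a shuffler, while short batches leave distant bits independent. The plan of combining independence given the transcript with the uncertainty guaranteed by privacy comes from lower bounds for distributed summation (Chan et al., 2012; Vadhan, 2017).

Our tools are classical. The product formula is a form of the rectangle property of communication protocols. Bounding concentration through characteristic functions is standard (Esseen, 1966), and McGregor et al. (2010) used Fourier estimates conditioned on a private transcript in the two-party setting. What we add is the stopping rule, and the observation that a single frequency then suffices.

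Recent work sharpens the lower bounds for continual counting in the centralized model (Bairaktari et al., 2026; Harrison and Leeman, 2026). Those bounds are polylogarithmic and do not imply the polynomial bound considered here.

## 2 Background and preliminaries

We write $x_+=\max(x,0)$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\delta$ and $1/\beta$.

### 2.1 Private summation under continual observation

User $t$ holds $b_t\in\{0,1\}$. After this user arrives, the server publishes an estimate $\hat S_t$ of $S_t=b_1+\dots+b_t$. The *error* of a run is $\max_{t\le n}|\hat S_t-S_t|$.

**Definition 2.1.** An $(n,\alpha,\beta)$ *summation algorithm* is one whose error, on every input, exceeds $\alpha$ with probability at most $\beta$.

### 2.2 Shuffle-model privacy

A random output $A(b)$ is *$(\varepsilon,\delta)$-private* if, for all inputs $b,b'$ that differ at one user and all sets $F$,
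$$\Pr[A(b)\in F]\le e^\varepsilon\Pr[A(b')\in F]+\delta .$$
Any function of such an output is also $(\varepsilon,\delta)$-private.

A *shuffle mechanism* consists of a randomized encoder and a batch size. Each user of the batch encodes its bit as a list of messages. The mechanism outputs all these messages in uniformly random order.

## 3 Concurrent shuffle differential privacy

We recall the model of Tenenbaum et al. (2023). There are $k$ shufflers, and time $t=1,\dots,n$ proceeds as follows.

1. The server may start a shuffle mechanism of its choice on any idle shuffler.
2. User $t$ submits an encoding of $b_t$ to each running mechanism.
3. Every mechanism whose batch is now complete reveals its output, and its shuffler becomes idle.
4. The server publishes $\hat S_t$.

The server's choices and estimates are deterministic functions of the outputs revealed so far. Each mechanism uses its own independent randomness.

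A batch is thus an interval of users, and each user lies in at most $k$ batches. A batch is *open* from its start until its output is revealed, and *closed* afterwards. Its status at time $t$ means its status after step 3.

**Privacy.** The *transcript* is the sequence of revealed outputs. An algorithm is *$(\varepsilon,\delta)$-concurrent shuffle differentially private* (CSDP) if its transcript is $(\varepsilon,\delta)$-private.

### 3.1 The tree-based algorithm

For comparison with the lower bound, we state the guarantee of their algorithm, leaving its two degrees as parameters.

**Theorem 3.1** (after Tenenbaum et al., 2023). *Let $\varepsilon,\beta\in(0,1)$ and $\delta\in(0,1/2)$, and let $k,h,d$ be positive integers with $hd^k\ge n$. There is an $(\varepsilon,\delta)$-CSDP $(n,\alpha,\beta)$ summation algorithm with $k$ shufflers and*
$$\alpha=O\Big(h+\frac{k^{3/2}}{\varepsilon}\sqrt{d\,\log(k/\delta)\log(2n/\beta)}\Big).$$

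Taking $h=\lceil n^{1/(2k+1)}\rceil$ and $d=h^2$ gives their bound $\tilde O(k^{3/2}n^{1/(2k+1)}/\varepsilon)$.

## 4 Lower bounds

The hard input is made of *cells*. For an integer $r\ge1$, the $j$'th cell consists of $r+1$ consecutive users holding
$$X_j,\ \underbrace{Y_j,\dots,Y_j}_{r\text{ copies}},$$
where the *coins* $X_1,Y_1,X_2,Y_2,\dots$ are independent uniform bits.

We arrange $m^k$ cells as the leaves of an $m$-ary tree, with $m$ of order $r^2$. We stop the run as soon as the users below some node have all arrived and lie in at least as many open batches as the depth of that node.

If the node is a leaf, all $k$ shufflers have been silent throughout its cell, so the server knows nothing about the coin $Y_j$. Otherwise, since we did not stop at a child, no closed batch contains the first users of two children. These $m$ users are then conditionally independent, and privacy keeps their bits uncertain.

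In both cases the signed error $Z$ at the stopping time makes $\mathbb E\cos(\pi Z/r)$ small. Hence $|Z|$ is often of order $r$.

**Theorem 4.1.** *Let $k\ge0$ and $r\ge1$ be integers, let $\varepsilon>0$, and put $m=\lceil3(1+e^\varepsilon)r^2\rceil$. Suppose an input of length $n$ consists of a fixed prefix, then $m^k$ cells, and then any continuation. If $\delta\le r^3/(8n)$, then every $(\varepsilon,\delta)$-CSDP algorithm with $k$ shufflers has error greater than $r/3$ with probability at least $1/4$, over the input and the algorithm.*

To state the original theorem, put
$$c_\varepsilon=\frac{e^\varepsilon}{e^{2\varepsilon}+1},\qquad \rho=\mathit{rep}_{n,k}=\tfrac12\,n^{\frac1{2k+1}}\,c_\varepsilon^{\frac{2k}{2k+1}},\qquad r=\lfloor\rho\rfloor .$$
A distribution in the family $\Delta_{n,k}$ consists of a fixed prefix of at most $r$ bits followed by cells, cut off at length $n$.

**Corollary 4.2** (Theorem 4.1 of Tenenbaum et al., 2023). *Let $\rho\ge2$ and $\delta\le1/(8n)$. On every distribution in $\Delta_{n,k}$, every $(\varepsilon,\delta)$-CSDP algorithm with $k$ shufflers and adaptively chosen encoders and batch sizes has error greater than $\rho/9$ with probability at least $1/4$.*

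The largeness condition on $n$ in the original proof amounts to $\rho>100$. Some such condition is needed: when $e^\varepsilon\gg n$, randomized response is exact with high probability.

The proof also avoids a difficulty in the original induction, which applies its hypothesis to an algorithm conditioned on a prefix of the transcript. Approximate privacy need not survive such conditioning, because an algorithm may abandon privacy after a prefix of probability $\delta$. We apply privacy without conditioning on any part of the transcript.

## 5 Dependence on the privacy parameter

The bound $\rho$ does not grow as $\varepsilon\to0$. Repeating each coin $X_j$ about $1/\varepsilon$ times, a standard use of group privacy, recovers the missing factor.

**Theorem 5.1.** *Let $k\ge1$, $\varepsilon\in(0,1)$ and $\delta\le1/(24n)$, and suppose that $u=(\varepsilon n)^{1/(2k+1)}\ge4$. Every $(\varepsilon,\delta)$-CSDP $(n,\alpha,\beta)$ summation algorithm with $k$ shufflers and $\beta<1/4$ has $\alpha\ge u/(48\varepsilon)$.*

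For $\delta>0$, Theorem 3.1 with $h=\lceil u/\varepsilon\rceil$ and $d=\lceil u^2\rceil$ gives $\alpha=\tilde O(k^{3/2}u/\varepsilon)$. Since $u\ge4$ forces $k=O(\log n)$, the two bounds agree up to logarithmic factors.

## 6 Concluding remarks

The lower bound for concurrent shufflers follows from examining one estimate, at a time determined by the batch schedule. The proof never uses the fact that a shuffler permutes messages. It therefore also holds when each shuffler is replaced by a trusted party that releases an arbitrary randomized function of its batch and keeps no secret between batches. We leave open the exact logarithmic factors and the exact dependence on $k$.

## A Missing proof from Section 3

*Proof of Theorem 3.1.* This is the argument of Tenenbaum et al. (2023). It uses Theorem A.1 of Tenenbaum et al. (2021): for every batch size and all $\varepsilon'\in(0,1)$ and $\delta'\in(0,1/2)$, there is an $(\varepsilon',\delta')$-private shuffle mechanism that gives an unbiased estimate of the batch sum, with sub-gaussian error of variance $O(\log(1/\delta')/\varepsilon'^2)$.

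For $j=0,\dots,k-1$, shuffler $j$ runs this mechanism with parameters $(\varepsilon/k,\delta/k)$ on consecutive batches of size $hd^j$. Each user joins $k$ mechanisms, so basic composition gives privacy.

At time $t$, write $\lfloor t/h\rfloor=\sum_{j<k}t_jd^j$ with integers $0\le t_j\le d$. Taking $t_j$ batches from shuffler $j$, largest first, partitions all but fewer than $h$ of the users so far into at most $kd$ closed batches. The server adds their estimates. The total noise is sub-gaussian with variance $O(k^3d\log(k/\delta)/\varepsilon^2)$, and a union bound over $t$ finishes the proof. ∎

## B Missing parts from Section 4

We work in the setting of Theorem 4.1. We first define the stopping time, then record three facts about the stopped run, and finally prove the theorem.

The $m^k$ cells together form the *window* of depth $0$. A window of depth $\ell<k$ splits into $m$ consecutive windows of equal length and depth $\ell+1$, its *children*. The windows of depth $k$ are the cells. The *head* of a window is its first user, who holds one of the coins $X_j$.

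A batch *spans* a window if it contains the head and is still open at the last time of the window. A window of depth $\ell$ is *blocked* if at least $\ell$ batches span it. The window of depth $0$ is always blocked.

Let $\tau$ be the first time at which a blocked window ends, and let $W$ be the deepest blocked window ending at $\tau$. Then no child of $W$ is blocked.

Let $T$ consist of $\tau$ and the transcript up to time $\tau$. It determines $W$, $\hat S_\tau$ and the batches closed by time $\tau$. It is a function of the full transcript, so it is $(\varepsilon,\delta)$-private. Users after the last cell do not affect $T$ or $S_\tau$, so we may set their bits to $0$. From now on, "closed" means closed at time $\tau$.

**Lemma B.1** (Closed batches). *If $W$ is a cell, then no closed batch meets $W$. Otherwise, no closed batch contains the heads of two children of $W$.*

*Proof.* Let $W$ have depth $\ell$, and take $\ell$ batches that span it. They contain all of $W$ and are not closed. If $\ell=k$, the users of $W$ can lie in no other batch.

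If $\ell<k$, these $\ell$ batches span every child of $W$. A closed batch containing the heads of two children would also span the earlier of the two. That child would then be spanned by $\ell+1$ batches and be blocked, a contradiction. ∎

**Lemma B.2** (Product formula). *For every possible value $\theta$ of $T$ there are functions $f_B$, one for each batch $B$ closed in $\theta$, such that for all inputs $b$,*
$$\Pr[T=\theta\mid b]=\prod_B f_B\big((b_t)_{t\in B}\big).$$

*Proof.* Expose the outputs in the order in which they are revealed. While they agree with $\theta$, so do the server's choices, and hence $\theta$ specifies the next batch $B$ to close and its encoder. The randomness of this mechanism has not affected any earlier output. So the conditional probability that it returns the output recorded in $\theta$ is a function $f_B$ of the bits in $B$ alone.

If all recorded outputs occur, the run stops at the recorded time, since the stopping rule depends only on the past. Multiplying the conditional probabilities gives the formula. ∎

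(For non-discrete messages, read these probabilities as densities. They exist because each mechanism has finitely many possible inputs.)

**Lemma B.3** (Privacy). *Let $a=1/(1+e^\varepsilon)$, let $p_j=\Pr[X_j=1\mid T,\text{ all other coins}]$, and let $q_j=\min(p_j,1-p_j)$. Then $\mathbb E\,(a-q_j)_+\le\delta/2$.*

*Proof.* The event $F=\{p_j<a\}$ is determined by $T$ and the other coins. Apply the privacy of $T$ for each value of the other coins, and average:
$$\frac\delta2\ \ge\ \Pr[F,\,X_j=0]-e^\varepsilon\Pr[F,\,X_j=1]\ =\ \mathbb E\big[\mathbf 1_F\,(1-p_j-e^\varepsilon p_j)\big]\ =\ \frac{\mathbb E\,(a-p_j)_+}{a}.$$
By symmetry, the same bound holds with $1-p_j$ in place of $p_j$. Adding the two gives $\mathbb E\,(a-q_j)_+\le a\delta\le\delta/2$. ∎

*Proof of Theorem 4.1.* Let $Z=S_\tau-\hat S_\tau$, and let $L=\sum_j(a-q_j)_+$, summed over all $m^k$ cells. We claim that
$$\mathbb E\big[\cos(\pi Z/r)\mid T\big]\ \le\ e^{-3}+\mathbb E[L\mid T]/r^2.\tag{1}$$
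Fix a value of $T$. The coins are uniform, so by Bayes' rule their conditional distribution is proportional to the product in Lemma B.2.

**Case 1: $W$ is a cell,** say the $j$'th. Condition also on all coins except $Y_j$. By Lemma B.1, no factor of the product involves $Y_j$, so $Y_j$ is still uniform. Flipping it changes $Z$ by $r$, which negates $\cos(\pi Z/r)$. The left side of (1) is therefore $0$.

**Case 2: $W$ is not a cell.** Let $(X_j)_{j\in I}$ be the $m$ coins held by the heads of its children, and condition also on all other coins. Then $Z$ is a constant plus $\sum_{j\in I}X_j$. By Lemma B.1, each factor of the product involves at most one of these coins, so they are independent. In particular, the conditional probability that $X_j=1$ is $p_j$.

Since $p_j(1-p_j)\ge q_j/2$ and $\sin\frac{\pi}{2r}\ge\frac1r$, we have
$$\big|1-p_j+p_je^{i\pi/r}\big|^2=1-4p_j(1-p_j)\sin^2\frac{\pi}{2r}\ \le\ e^{-2q_j/r^2}.$$
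The conditional expectation of $\cos(\pi Z/r)=\operatorname{Re}e^{i\pi Z/r}$ is thus at most
$$\prod_{j\in I}\big|1-p_j+p_je^{i\pi/r}\big|\ \le\ e^{-x},\qquad\text{where}\quad x=\sum_{j\in I}\frac{q_j}{r^2}\ \ge\ \frac{ma-L}{r^2}\ \ge\ 3-\frac L{r^2}.$$
As $x\ge0$, we have $e^{-x}\le e^{-3}+(3-x)_+\le e^{-3}+L/r^2$. Averaging over the other coins proves (1).

There are at most $n/r$ cells, so Lemma B.3 gives $\mathbb E L\le n\delta/(2r)\le r^2/16$. Averaging (1) over $T$ yields
$$\mathbb E\cos(\pi Z/r)\ \le\ e^{-3}+\tfrac1{16}\ <\ \tfrac18 .$$
Let $\gamma=\Pr[|Z|>r/3]$. The cosine is at least $1/2$ when $|Z|\le r/3$, and is always at least $-1$. Hence $(1-\gamma)/2-\gamma<1/8$, which means $\gamma>1/4$. ∎

*Proof of Corollary 4.2.* We only need to check that the cells fit in the input. Suppose $k\ge1$. Since $c_\varepsilon^{-2}\ge e^{2\varepsilon}+2$, we have $m+1\le(5+3e^\varepsilon)r^2\le(2\rho/c_\varepsilon)^2$. The prefix and $m^k$ cells therefore have total length at most
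$$r+(r+1)m^k\ \le\ 2r(m+1)^k\ \le\ 2\rho\,(2\rho/c_\varepsilon)^{2k}\ =\ n,$$
and Theorem 4.1 applies.

If $k=0$, then $n\ge2r$, so the prefix is followed by $X_1$ and at least $r-1$ copies of $Y_1$. Theorem 4.1 applies with $r-1$ in place of $r$.

In both cases the error exceeds $(r-1)/3\ge\rho/9$ with probability at least $1/4$. ∎

## C Missing proof from Section 5

*Proof of Theorem 5.1.* Put $g=\lfloor1/\varepsilon\rfloor$, $s=\lfloor u/4\rfloor$, $r=gs$ and $m=12s^2$. A cell now consists of $g$ copies of $X_j$ followed by $r$ copies of $Y_j$. The input is $m^k$ cells padded with zeros. They fit because $(g+r)m^k\le g(4s)^{2k+1}\le g\varepsilon n\le n$. We repeat Appendix B with three changes.

1. The head of a window is now its first $g$ users. A batch spans the window if it *meets* the head and is open at the last time of the window. Such a batch contains the whole window from the last user of the head onwards. The proof of Lemma B.1 then shows that no closed batch meets the copies of $Y_j$ if $W$ is the $j$'th cell, and that no closed batch meets the heads of two children if $W$ is not a cell. Lemma B.2 is unchanged.

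2. Flipping $X_j$ changes $g$ users. Applying the privacy inequality $g$ times shows that $T$ is $(1,3g\delta)$-private with respect to $X_j$. Lemma B.3 thus holds with $a=1/(1+e)>1/4$ and with $3g\delta$ in place of $\delta$. It follows that $ma\ge3s^2$ and $\mathbb E L\le\frac32m^kg\delta\le\frac32n\delta\le\frac1{16}$.

3. In Case 2, each $X_j$ enters $Z$ with coefficient $g$. So $e^{i\pi/r}$ becomes $e^{i\pi/s}$, and (1) holds with $s^2$ in place of $r^2$ on its right side.

Again $\mathbb E\cos(\pi Z/r)<1/8$, so the error exceeds $r/3$ with probability at least $1/4$. By averaging, the same holds for some fixed input. Finally, $g\ge1/(2\varepsilon)$ and $s\ge u/8$ give $r/3\ge u/(48\varepsilon)$. ∎
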